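\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\boldsymbol{X}}
\newcommand{\est}{\widehat{\theta}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\hspace{4pt}}

\begin{document}

\noindent SHARP LOWER BOUNDS FOR THE $p$-VALUES OF A GOODNESS-OF-FIT TEST FOR THE MULTIVARIATE POISSON DISTRIBUTION

\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

Novoa-Mu\~noz (2019) tests fit to the $m$-variate Poisson distribution through the mixed partial derivatives of the probability generating function. We ask how fast the bootstrap $p$-value of this test can tend to $0$. Consider a fixed alternative under which the estimator converges to an interior parameter value and the statistic, divided by $n$, converges to $\eta\in(0,\infty)$. For $m\geq3$ and the usual power weights, the $p$-value is at least $\exp\{-(4/m+o(1))\,\eta^{1/m}n^{2/m}\log n\}$ whatever the estimator, and maximum likelihood attains this bound. The exact Bahadur slope is therefore zero. For these weights and dimensions, with maximum likelihood, we also locate the point at which the limit null distribution stops giving the correct logarithmic tail. Finally, for maximum likelihood and every $m\geq2$, we characterize the weights that yield exponentially small $p$-values.

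\vskip 4mm

\section{Introduction}

A standard model for positively correlated counts adds one common shock to independent Poisson variables (Holgate, 1964; Johnson, Kotz and Balakrishnan, 1997). For a fixed $m\geq2$, put
\[X_i=Y_i+Y_{m+1},\qquad 1\leq i\leq m,\]
where $Y_1,\ldots,Y_{m+1}$ are independent and Poisson, with means $\theta_i'=\theta_i-\theta_{m+1}$ for $i\leq m$ and $\theta'_{m+1}=\theta_{m+1}$. The law of $\X=(X_1,\ldots,X_m)$ is the $m$-variate Poisson distribution. Its parameter ranges over $\Theta=\{\theta:\theta'_1,\ldots,\theta'_{m+1}>0\}$.

Following the univariate work of Baringhaus and Henze (1992), consistent goodness-of-fit tests for this model have been built from the probability generating function (pgf). Novoa-Mu\~noz and Jim\'enez-Gamero (2014, 2016), cited below as NJ (2014) and NJ (2016), gave three tests that use the pgf or its first derivatives. Novoa-Mu\~noz (2019), cited as N (2019), gave a test $T_{n,w}$ that uses the mixed derivatives up to order $m$ and a weight function $w$. More recently, Wang and Wei{\ss} (2026) have proposed bivariate tests based on Stein identities.

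N (2019) obtains the limit null distribution of $T_{n,w}$ and shows that, at a fixed level, its power against a fixed alternative tends to $1$. In these respects the four pgf tests behave alike. The present work determines how far the two results can be strengthened: how deep into the tail the limit distribution remains accurate, and how fast the level may decrease without losing consistency.

The answers separate $T_{n,w}$ from its competitors. Take $m\geq3$, the power weights and the maximum likelihood estimator (MLE) used in N (2019), and an alternative satisfying Assumption \ref{ass} below. To reach a small level $\alpha$, the test needs a sample size of order $\{\log(1/\alpha)/\log\log(1/\alpha)\}^{m/2}$, and we find the constant. For the three earlier tests, $O\{\log(1/\alpha)\}$ observations suffice. The cause is that, under the null hypothesis, a single large common shock can make the derivative of order $m$ as large as it is under the alternative. No other estimator removes this defect. A change of weight can remove it, and for the MLE we give a necessary and sufficient condition on the weight. The bivariate power weights satisfy this condition with only a logarithmic margin.

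The following notation is used. We write $\mathbb{N}_0=\{0,1,\ldots\}$, $u^x=u_1^{x_1}\cdots u_m^{x_m}$, $z_+=\max(z,0)$, and $\ind$ for an indicator. The symbols $P_\theta$, $E_\theta$, $p_\theta$ and $g(u;\theta)$ stand for probability, expectation, mass function and pgf under the parameter $\theta$. The Kullback--Leibler divergence is $K(q,p)=\sum q\log(q/p)$. An estimator is any function of the sample with values in the closure $\overline\Theta$, and the MLE is any maximizer of the likelihood over $\overline\Theta$. A weight is a measurable $w\geq0$ on $[0,1]^m$ with $0<\int w<\infty$, and $\mu(du)=w(u)\,du$. A power weight is $w(u)=\prod_iu_i^{a_i}$ with all $a_i>-1$. Limits are as $n\to\infty$ unless stated otherwise, $\sim$ means that the ratio tends to $1$, and a.s.\ means almost surely. All proofs are in the Appendix.

\section{Review of the tests and of related work}

Let $\X_1,\ldots,\X_n$ be independent copies of a random vector in $\mathbb{N}_0^m$. Their empirical mass function is $\widehat p_n$ and their empirical pgf is $g_n(u)=n^{-1}\sum_ju^{\X_j}$. Let $\est$ be an estimator.

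\subsection{Test $\boldsymbol{T_{n,w}}$ of Novoa-Mu\~noz (2019)}

For a nonempty $J\subset\{1,\ldots,m\}$, let $\partial_J=\prod_{i\in J}\partial/\partial u_i$. The ratio $f_J(u;\theta)=\partial_Jg(u;\theta)/g(u;\theta)$ is a polynomial in $(u,\theta)$. Define
\[A_J(x)=\partial_Ju^x,\qquad F_J(x;\theta)=f_J(u;\theta)\,u^x,\]
with the convention that, for $J=\{i\}$, the variables other than $u_i$ are set equal to $1$. We view $A=(A_J)_J$ and $F=(F_J)_J$ as elements of $\mathcal H$, the orthogonal sum of $2^m-1$ copies of $L^2(\mu)$. The statistic is
\[T_{n,w}=\frac1n\Bigl\|\sum_{j=1}^n\bigl\{A(\X_j)-F(\X_j;\est)\bigr\}\Bigr\|^2 .\]
For $m=2$ and $m=3$ this is the statistic written out in N (2019). For $m\geq4$ it continues the pattern indicated there. With $T_{obs}$ the observed value, the bootstrap $p$-value is
\[p_n^*=P_\vartheta(T_{n,w}\geq t)\quad\text{evaluated at }\vartheta=\est,\ t=T_{obs}.\]

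Let $\mathcal I(\theta)$ be the Fisher information, and let $\ell(x;\theta)=\nabla_\theta\log p_\theta(x)\,\mathcal I(\theta)^{-1}$ be the influence function of the MLE. For $v\in\mathbb R^{m+1}$, let $\Gamma_\theta v\in\mathcal H$ have components $\{v\cdot\nabla_\theta f_J(u;\theta)\}g(u;\theta)$, with the same convention for $J=\{i\}$. Put
\[Z(x;\theta)=A(x)-F(x;\theta)-\Gamma_\theta\,\ell(x;\theta).\]
This vector has mean $0$ under $P_\theta$. With the MLE, the limit null distribution of $T_{n,w}$ is that of $\sum_j\lambda_j\chi^2_{1j}$, where the $\lambda_j$ are the eigenvalues of the covariance operator of $Z$ (N, 2019, Theorem 2, for $m=2$). The largest of them is
\[\lambda=\sup_{\|v\|=1}E_\theta\langle v,Z(\X;\theta)\rangle^2,\]
and the limit distribution gives mass $\exp\{-(1+o(1))t/(2\lambda)\}$ to $[t,\infty)$ as $t\to\infty$ (Zolotarev, 1961).

\subsection{Tests of Novoa-Mu\~noz and Jim\'enez-Gamero (2014, 2016)}

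Consider the polynomials
\[B_{in}(u)=\frac{\partial g_n(u)}{\partial u_i}-\Bigl\{\widehat\theta_{in}+\widehat\theta_{m+1,n}\Bigl(\prod_{j\neq i}u_j-1\Bigr)\Bigr\}g_n(u),\qquad 1\leq i\leq m.\]
The statistics of NJ (2014) are
\[R_{m,n,w}=n\int\{g_n-g(\cdot\,;\est)\}^2d\mu,\qquad S_{m,n,w}=n\sum_i\int B_{in}^2\,d\mu .\]
The statistic $W_{m,n}$ of NJ (2016) is the sum of the squared coefficients of $B_{1n},\ldots,B_{mn}$.

\subsection{Bahadur slopes and large deviations}

The exact slope of a test is the a.s.\ limit of $-2n^{-1}$ times the logarithm of its $p$-value (Bahadur, 1971). We compute it from $p_n^*$. For bounded kernels, the large deviations of von Mises statistics were studied by Nikitin and Ponikarov (2001). Meintanis, Milo\v sevi\'c and Obradovi\'c (2022) compute local Bahadur efficiencies of tests based on the characteristic function. A classical example of zero efficiency is Pearson's test with a growing number of cells (Quine and Robinson, 1985). To our knowledge, the large deviations of the four tests above have not been studied.

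The idea that a Gaussian deviation competes with one big summand goes back to Nagaev (1969). Brosset, Klein, Lagnoux and Petit (2021) give the rate at the transition for real Weibull-like variables. Gantert, Prochno and Tuchel (2026) treat stretched-exponential vectors in finite dimension, and Ledoux (1992) gives the tail condition for Gaussian moderate deviations in Banach spaces. We use the truncation and exponential Markov arguments of this literature. Our setting differs in three ways. The big summands leave every finite-dimensional subspace, their tails need not be regular because the weight is arbitrary, and the parameter is estimated.

\section{The tail of the null distribution}

The least value of $Y_1+\cdots+Y_{m+1}$ compatible with $\X=x$ is
\[N(x)=\sum_ix_i-(m-1)\min_ix_i .\]
We measure the cost of observing $x$ by $\phi(x)=\{N(x)+2\}\log\{N(x)+2\}$. For $t>0$ define
\begin{equation}\label{rate}
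\Lambda_n(t)=\min\Biggl\{\sum_{j=1}^r\phi(x^{(j)})+\frac1{2\lambda}\Bigl(t-\frac1n\Bigl\|\sum_{j=1}^rA(x^{(j)})\Bigr\|^2\Bigr)_+\Biggr\}.
\end{equation}
The minimum is over all finite lists $x^{(1)},\ldots,x^{(r)}\in\mathbb N_0^m$, including the empty one. It is attained, because only finitely many lists have total cost at most $t/(2\lambda)$. The first term pays for some exceptional observations. The second pays for a Gaussian fluctuation that supplies the rest of $t$.

The first result holds for every weight. The parameter is allowed to vary with $n$, so that the result applies to the bootstrap.

\begin{theorem}\label{general}
Let $m\geq2$, let $w$ be any weight and let $\est$ be the MLE. Suppose that $\theta_n\to\theta\in\Theta$, $t_n\to\infty$ and $\Lambda_n(t_n)=o(n)$. Then, for each $\eps\in(0,1)$ and all large $n$,
\[(1-\eps)\Lambda_n\{(1-\eps)t_n\}\leq-\log P_{\theta_n}(T_{n,w}\geq t_n)\leq(1+\eps)\Lambda_n\{(1+\eps)t_n\}.\]
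\end{theorem}

For power weights the minimum in (\ref{rate}) can be evaluated.

\begin{theorem}\label{power}
Let $m\geq3$, let $w$ be a power weight and let $\est$ be the MLE. If $\theta_n\to\theta\in\Theta$, $t_n\to\infty$ and $t_n=o(n^{m-1}/\log^mn)$, then
\begin{equation}\label{min}
-\log P_{\theta_n}(T_{n,w}\geq t_n)\sim\min\Bigl\{\frac{t_n}{2\lambda},\ \frac2m\,(nt_n)^{1/m}\log(nt_n)\Bigr\}.
\end{equation}
\end{theorem}

In the scalar case of Brosset et al.\ (2021), the two mechanisms can cooperate at the transition. In (\ref{min}) the rate is simply the smaller of the two, because the contribution of a large shock is asymptotically orthogonal to the Gaussian part.

One might hope that a different estimator, such as a minimizer of the statistic itself, would absorb the large shock. The next result rules this out.

\begin{theorem}\label{any}
Let $m\geq2$, let $w$ be a power weight and let $\est$ be any estimator. Suppose that $\theta_n\to\theta$ in $\overline\Theta$ and $t_n\to\infty$. For $\eps\in(0,1)$ put $k_n=\lceil2(1+\eps)(nt_n)^{1/m}\rceil$. Then, for all large $n$,
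\[P_{\theta_n}(T_{n,w}\geq t_n)\geq\tfrac12\,p_{\theta_n}(k_n,\ldots,k_n).\]
In particular, if $\theta\in\Theta$,
\[-\log P_{\theta_n}(T_{n,w}\geq t_n)\leq\{2/m+o(1)\}(nt_n)^{1/m}\log(nt_n).\]
\end{theorem}

The limit null distribution gives the correct logarithmic tail at $t_n$ when
\begin{equation}\label{gauss}
-\log P_{\theta_n}(T_{n,w}\geq t_n)\sim\frac{t_n}{2\lambda}.
\end{equation}
The last two theorems give the exact range in which this happens.

\begin{corollary}\label{threshold}
Let $m\geq3$, let $w$ be a power weight, let $\est$ be the MLE, and suppose that $\theta_n\to\theta\in\Theta$ and $t_n\to\infty$. Then (\ref{gauss}) holds if and only if $\limsup t_n/t_n^\circ\leq1$, where
\[t_n^\circ=\Bigl(\frac{4\lambda\log n}{m-1}\Bigr)^{m/(m-1)}n^{1/(m-1)}.\]
\end{corollary}

\section{A characterization of the weights with exponential tails}

Whether the tail at $t_n=n\eta$ is exponentially small depends only on the mass that $w$ gives to boxes with a vertex at $(1,\ldots,1)$. The condition is of the kind introduced by Carleson (1962).

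\begin{theorem}\label{weights}
Let $m\geq2$, let $w$ be any weight, let $\est$ be the MLE and let $\theta_n\to\theta\in\Theta$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, for all $s\in(0,1]^m$ and with $s_*=\min_is_i$,
\begin{equation}\label{box}
\mu\Bigl(\prod_{i=1}^m[1-s_i,1]\Bigr)\leq C\Bigl(\frac{s_1\cdots s_m}{s_*}\,\log\frac e{s_*}\Bigr)^2.
\end{equation}
\item[(ii)] Relation (\ref{gauss}) holds for every $t_n\to\infty$ with $t_n=o(n)$.
\item[(iii)] $\liminf\{-n^{-1}\log P_{\theta_n}(T_{n,w}\geq n\eta)\}>0$ for every $\eta>0$.
\end{enumerate}
If they fail, then $n^{-1}\log P_{\theta_n}(T_{n,w}\geq n\eta)\to0$ for every $\eta>0$.
\end{theorem}

Taking all $s_i$ equal shows that, for $m\geq3$, condition (\ref{box}) fails for every weight that is bounded away from $0$ near $(1,\ldots,1)$. For the weights
\[w(u)=\prod_iu_i^{a_i}(1-u_i)^{b_i},\qquad a_i,b_i>-1,\]
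the left side of (\ref{box}) is of exact order $\prod_is_i^{1+b_i}$. Hence (\ref{box}) holds if and only if
\[\sum_{i=1}^m(1-b_i)_+\leq2 .\]
With a common exponent $b$, the smallest one that works is $b=1-2/m$.

\section{Behaviour against fixed alternatives}

We work in the situation of the consistency result of N (2019, Corollary 1).

\begin{assumption}\label{ass}
Almost surely, $\est\to\theta\in\Theta$ and $T_{n,w}/n\to\eta\in(0,\infty)$, where $\theta$ and $\eta$ are constants.
\end{assumption}

If $\est\to\theta$ a.s.\ and $E\|A(\X)\|<\infty$, the strong law of large numbers in $\mathcal H$ shows that $T_{n,w}/n\to\|E\{A(\X)-F(\X;\theta)\}\|^2$ a.s. Part (c) of the next theorem does not need Assumption \ref{ass}.

\begin{theorem}\label{pvalue}
Let $m\geq3$ and let $w$ be a power weight.
\begin{enumerate}
\item[(a)] For any estimator, under Assumption \ref{ass},
\[\limsup\frac{-\log p_n^*}{n^{2/m}\log n}\leq\frac4m\,\eta^{1/m}\quad\text{a.s.}\]
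\item[(b)] For the MLE, under Assumption \ref{ass}, this ratio converges a.s.\ to $(4/m)\eta^{1/m}$.
\item[(c)] For the MLE, $n^{-1}\log p_n^*\to0$ a.s.\ whenever the law of the data satisfies $0<E\{X_i\log(1+X_i)\}<\infty$ for $1\leq i\leq m$.
\end{enumerate}
\end{theorem}

So the exact slope is $0$. In the setting of (b), the test of level $\exp(-c\,n^{2/m}\log n)$ has power tending to $1$ if $c<(4/m)\eta^{1/m}$, and to $0$ if $c>(4/m)\eta^{1/m}$. Let $n(\alpha)$ be the first sample size from which $p_n^*$ stays at or below $\alpha$. Inverting (b) gives, a.s.\ as $\alpha\to0$,
\[n(\alpha)\sim\frac1{\sqrt\eta}\left\{\frac{\log(1/\alpha)}{2\log\log(1/\alpha)}\right\}^{m/2}.\]

For other weights, we apply Theorem \ref{weights} along each sample path, with $\theta_n=\est$ and with $\eta/2$ and $2\eta$ in place of $\eta$. This gives the following dichotomy.

\begin{corollary}\label{dichotomy}
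Let $m\geq2$, let $w$ be any weight, let $\est$ be the MLE and suppose that Assumption \ref{ass} holds. If $w$ satisfies (\ref{box}), then $\liminf(-n^{-1}\log p_n^*)>0$ a.s. Otherwise $n^{-1}\log p_n^*\to0$ a.s.
\end{corollary}

The earlier tests need no condition on the weight or on the dimension.

\begin{proposition}\label{others}
Let $m\geq2$, let $w$ be any weight, let $\est$ be the MLE and let $\theta_n\to\theta\in\Theta$. Let $M_n$ be one of $R_{m,n,w}$, $S_{m,n,w}$ and $nW_{m,n}$. For each $\eta>0$ there is $c>0$ such that $P_{\theta_n}(M_n\geq n\eta)\leq e^{-cn}$ for all large $n$.
\end{proposition}

Their bootstrap $p$-values are thus exponentially small whenever, a.s., the MLE converges in $\Theta$ and $\liminf M_n/n>0$. Against any such alternative that is also covered by Theorem \ref{pvalue}, the test $T_{n,w}$ with $m\geq3$ and a power weight has Bahadur efficiency $0$ relative to them.

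\begin{remark}
N (2019) advises against $T_{n,w}$ for $m\geq3$ because of its computing time. Theorem \ref{pvalue} adds a statistical reason when power weights are used. It concerns the exact bootstrap $p$-value and levels tending to $0$, and does not contradict the fixed-level results of that paper.
\end{remark}

\section{Case $\boldsymbol{m=2}$}

In the bivariate case each box lies in the square determined by its longer side, and (\ref{box}) reduces to
\[\mu([1-s,1]^2)\leq Cs^2\log^2(e/s),\qquad 0<s\leq1.\]
Power weights satisfy this inequality. For the bivariate test as implemented in N (2019), relation (\ref{gauss}) therefore holds for all $t_n\to\infty$ with $t_n=o(n)$, and the $p$-value is exponentially small under Assumption \ref{ass}. Both conclusions are lost if the weight is multiplied by $(1-u_1)^{-b}$ with $0<b<1$, however small $b$ is.

The estimator also matters. The limit theory of N (2019) covers asymptotically linear estimators, but the exponential bound does not extend to the moment estimator, for any weight.

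\begin{proposition}\label{moment}
Let $m=2$ and let $w$ be any weight. Suppose that $\est$ consists of the two sample means and the sample covariance whenever this vector lies in $\Theta$. For each $\theta\in\Theta$ there are $\eta_0,C>0$ such that, if $\theta_n\to\theta$, then for all large $n$
\[P_{\theta_n}(T_{n,w}\geq n\eta_0)\geq\exp(-C\sqrt n\log n).\]
Hence the exact slope is $0$ when Assumption \ref{ass} holds with $\eta<\eta_0$.
\end{proposition}

\section*{Appendix}
\subsection*{Proofs}

Unless stated otherwise, $\theta_n\to\theta\in\Theta$, and $P_n,E_n$ stand for $P_{\theta_n},E_{\theta_n}$. Inequalities are claimed for large $n$. The positive constants $C,c$ do not depend on $n$ or $x$ and may change from line to line. An event is called \emph{overwhelming} if its $P_n$-probability is at least $1-e^{-cn}$. We write $N$ for $N(x)$, $J_0=\{1,\ldots,m\}$ and $Q_\delta=[0,1-\delta]^m$.

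The definitions give $\max_ix_i\leq N\leq m\max_ix_i$ and $\phi\geq1+N$. They also give, for bounded $\vartheta$ and fixed $\delta>0$,
\begin{equation}\label{basic}
\|A(x)\|\leq C(1+N)^m,\qquad\|F(x;\vartheta)\|\leq C,\qquad\|A(x)\ind_{Q_\delta}\|\leq C .
\end{equation}
The last bound holds because $kz^{k-1}\leq\delta^{-2}$ for $0\leq z\leq1-\delta$.

\begin{lemma}\label{model}
Uniformly for $\vartheta$ in a compact subset of $\Theta$,
\begin{enumerate}
\item[(a)] $|\log p_\vartheta(x)+\phi(x)|\leq C(1+N)$;
\item[(b)] the first and second derivatives of $\log p_\vartheta(x)$ in $\vartheta$ are bounded by $C(1+N)$.
\end{enumerate}
Moreover, $\mathcal I(\theta)$ is nonsingular and $0<\lambda<\infty$.
\end{lemma}

\pf{Proof} (a) The outcome $Y_{m+1}=\min_jx_j$, $Y_i=x_i-\min_jx_j$ has probability at least $c^{1+N}/N!$. On the other hand, $\X=x$ forces the Poisson variable $\sum_iY_i$ to be at least $N$, which has probability at most $C^N/N!$. Stirling's formula completes the argument.

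(b) Use the coordinates $\log\vartheta_i'$. The first derivatives are $E(Y_i\mid\X=x)-\vartheta'_i$. Up to bounded terms, the second derivatives are $\pm\mathrm{Var}(Y_{m+1}\mid\X=x)$. Let $Y$ have the conditional mass function $q$ of $Y_{m+1}$. On its support,
\[(k+1)q(k+1)=r(k)q(k),\qquad r(k)=\vartheta_{m+1}\prod_{i\leq m}\frac{x_i-k}{\vartheta_i'},\]
and $r$ is nonincreasing. Hence $EY=Er(Y)$ and $EY(Y-1)=E\{Yr(Y)\}\leq(EY)^2$. This gives $\mathrm{Var}\,Y\leq EY\leq N$.

If $v\cdot\nabla_\theta\log p_\theta\equiv0$, then $v\cdot\nabla_\theta\log g(u;\theta)\equiv0$. The polynomials $u_1-1,\ldots,u_m-1$ and $\prod u_i-\sum u_i+m-1$ are linearly independent, so $v=0$. Thus $\mathcal I(\theta)$ is nonsingular. We have $\lambda<\infty$ by (a), (b) and (\ref{basic}). Finally, the component $J=\{1\}$ of $Z(0;\theta)$ is $-\theta_1-\ell_1(0;\theta)e^{\theta_1(u_1-1)}$. It vanishes for at most one $u_1$, so $\lambda>0$. \hfill$\square$

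\medskip
Put $Z_n(x)=Z(x;\theta_n)$ and $V=\sum_jZ_n(\X_j)$. By Lemma \ref{model}, for each fixed $\eps>0$,
\begin{equation}\label{dom}
\|Z_n(x)-A(x)\|\leq C(1+N),\qquad p_{\theta_n}(x)\leq Ce^{-(1-\eps)\phi(x)} .
\end{equation}
In particular, $E_nh_n(\X)\to E_\theta h(\X)$ whenever $h_n\to h$ pointwise and $\|h_n\|\leq Ce^{\phi/2}$. This is the form of dominated convergence used below. Also put
\[\Delta_n=\sum_x(1+N)\,|\widehat p_n(x)-p_\theta(x)| .\]

\begin{lemma}\label{mle}
Let $\est$ be the MLE. For each $\eps>0$ the following events are overwhelming:
\begin{enumerate}
\item[(a)] $\Delta_n\leq\eps$ and $\|\est-\theta\|\leq\eps$;
\item[(b)] $\bigl|\sqrt{nT_{n,w}}-\|V\|\bigr|\leq\eps\,\bigl\|\sum_j\ell(\X_j;\theta_n)\bigr\|$.
\end{enumerate}
\end{lemma}

\pf{Proof} (a) Choose $r_0$ such that $h=(1+N)\ind_{\{N>r_0\}}$ has $E_\theta h<\eps/4$. Its exponential moments under $P_n$ are bounded in $n$. Chernoff's bound, applied to $h$ and to the indicators of the finitely many points with $N\leq r_0$, shows that $\Delta_n\leq\eps$ is overwhelming. In particular, so is $\sum_jN(\X_j)\leq Cn$.

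We next use the method of types (Hoeffding, 1965). When $\sum_jN(\X_j)\leq Cn$, the function $\widehat p_n$ is determined by the counts at the $O(n^{m/(m+1)})$ points with $N\leq n^{1/(m+1)}$, together with a list of $O(n^{m/(m+1)})$ further points in $[0,Cn]^m$. So it has $e^{o(n)}$ possible values. Each value $q$ has probability at most $\exp\{-nK(q,p_{\theta_n})\}$. Therefore, for every $\delta>0$, the event
\[K(\widehat p_n,p_{\est})\leq K(\widehat p_n,p_{\theta_n})\leq\delta\]
is overwhelming; the first inequality is the definition of the MLE. On this event Pinsker's inequality gives $\sum_x|p_{\est}(x)-p_{\theta_n}(x)|\leq2\sqrt{2\delta}$. For small $\delta$ this forces $\|\est-\theta\|\leq\eps$, because on $\overline\Theta$
\[-\log P_\vartheta(X_i=0)=\vartheta_i,\qquad-\log p_\vartheta(0)=\sum_{i\leq m}\vartheta_i-(m-1)\vartheta_{m+1}.\]

(b) Work on the event in (a), with a small $\delta$ in place of $\eps$. Then $\est$ is interior, and the likelihood equation gives
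\[\sum_j\nabla\log p_{\theta_n}(\X_j)=n(\est-\theta_n)\,\overline{\mathcal I},\]
where $\overline{\mathcal I}$ is the average of $-\sum_x\widehat p_n(x)\nabla^2\log p_\vartheta(x)$ over the segment from $\theta_n$ to $\est$. By Lemma \ref{model}(b), replacing $\widehat p_n$ by $p_\theta$ changes this matrix by at most $C\delta$. By dominated convergence, $\overline{\mathcal I}$ is therefore as close to $\mathcal I(\theta)$ as we wish once $\delta$ is small. So $n(\est-\theta_n)$ differs from $\sum_j\ell(\X_j;\theta_n)$ by an arbitrarily small multiple of the norm of the latter.

The components of $\sum_j\{F(\X_j;\est)-F(\X_j;\theta_n)\}$ are $n\{f_J(\cdot\,;\est)-f_J(\cdot\,;\theta_n)\}g_n$. Since $|g_n-g(\cdot\,;\theta)|\leq\Delta_n$ on $[0,1]^m$, this vector is within $C\delta n\|\est-\theta_n\|$ of $\Gamma_{\theta_n}\{n(\est-\theta_n)\}$. The two estimates together prove (b). \hfill$\square$

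\medskip
We also need the following case of Pinelis (1994, Theorem 3.1). If $\xi_1,\ldots,\xi_n$ are independent, identically distributed and centred in a separable Hilbert space, then for $h,a>0$
\begin{equation}\label{pinelis}
P\Bigl(\Bigl\|\sum_j\xi_j\Bigr\|\geq a\Bigr)\leq2\exp\Bigl\{-ha+\tfrac12nh^2E\bigl(\|\xi_1\|^2e^{h\|\xi_1\|}\bigr)\Bigr\}.
\end{equation}

\pf{Proof of Theorem \ref{general}} Write $t=t_n$ and
\[y=\sqrt{nt},\qquad L=\Lambda_n(t),\qquad\tau=\sqrt{L/n},\qquad\sigma=L/y .\]
The empty list gives $L\leq t/(2\lambda)$. Hence
\[\sqrt{2\lambda nL}\leq y,\qquad\sigma^2\leq\tau^2/(2\lambda)\to0,\]
and in particular $L=o(y)$. Also $L\to\infty$. Otherwise, along a subsequence, the optimal lists would come from a finite set and the second term in (\ref{rate}) would diverge.

The function $\Lambda_n$ is nondecreasing, and writing a list twice shows that $\Lambda_n(4t')\leq4\Lambda_n(t')$ for all $t'>0$. So $\Lambda_n(ct)$ is of exact order $L$ for each fixed $c>0$, and $ct$ satisfies the hypotheses of the theorem.

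\smallskip
\noindent\emph{Step 1: removing the estimator.} By Lemma \ref{model}, each coordinate of $\ell(\X;\theta_n)$ satisfies $E_ne^{\pm\tau\ell_i}\leq e^{C\tau^2}$. Hence, for every $M'$,
\[P_n\Bigl(\Bigl|\sum_j\ell_i(\X_j;\theta_n)\Bigr|>M'\sqrt{nL}\Bigr)\leq2e^{(C-M')L}.\]
Take $M'$ large, and then apply Lemma \ref{mle}(b) with a tolerance that is small compared with $1/M'$. Since $L=o(n)$, we obtain, for all fixed $\eps,M>0$,
\[P_n\bigl(\bigl|\sqrt{nT_{n,w}}-\|V\|\bigr|>\eps y\bigr)\leq e^{-ML}.\]
It is therefore enough to prove the two bounds with $P_n(\|V\|\geq y)$ in place of $P_n(T_{n,w}\geq t)$.

\smallskip
\noindent\emph{Step 2: lower bound for the probability.} Take an optimal list for $L^+=\Lambda_n\{(1+\eps)t\}$. Put $U=\sum_jA(x^{(j)})$, and define $z\geq0$ by $z^2=\{(1+\eps)y^2-\|U\|^2\}_+$. Then
\[L^+=\sum_j\phi(x^{(j)})+\frac{z^2}{2\lambda n}.\]
By Lemma \ref{model}(a) there is $r_0$ such that $p_{\theta_n}(x)\geq e^{-(1+\eps)\phi(x)}$ when $N>r_0$. Retain only the points of the list with $N>r_0$. Their number $r$ is at most $L^+=o(n)$. By (\ref{basic}) and (\ref{dom}), the sum of $Z_n$ over the retained points is $U+O(L^+)=U+o(y)$.

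If $v$ is a unit eigenvector for $\lambda$, then $\psi_0=\langle v,Z\rangle/\sqrt\lambda$ has mean $0$ and variance $1$ under $P_\theta$, and $\|E_\theta(\psi_0Z)\|^2=\lambda$. Truncating and standardizing it gives a bounded $\psi$, with mean $0$ and variance $1$, such that $b=E_\theta(\psi Z)$ satisfies $\|b\|^2\geq\lambda/(1+\eps)$. Let $h=\pm z/(n\|b\|)$, with the sign chosen so that $h\langle U,b\rangle\geq0$. Since $h=O(\tau)\to0$,
\[q=p_{\theta_n}\{1+h(\psi-E_n\psi)\}\]
is a mass function, and $K(q,p_{\theta_n})=\{1/2+o(1)\}h^2$.

Let $\widetilde P$ be the law of a sample whose first $r$ members are the retained points and whose other members are drawn independently from $q$. Then
\[K(\widetilde P,P_n)\leq\{1+\eps+o(1)\}L^+ .\]
Under $\widetilde P$, the mean of $V$ is $U+nhb+o(y)$, and the expected squared distance from $V$ to its mean is $O(n)=o(y^2)$. Also $\|U+nhb\|^2\geq\|U\|^2+z^2\geq(1+\eps)y^2$. So the event $G=\{\|V\|\geq y\}$ has $\widetilde P(G)\to1$. The data processing inequality gives $K(\widetilde P,P_n)\geq-\widetilde P(G)\log P_n(G)-\log2$. Hence $-\log P_n(G)\leq(1+2\eps)L^+$, which suffices because $\eps$ is arbitrary.

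\smallskip
\noindent\emph{Step 3: splitting the sum.} Fix $\eps\in(0,1/4)$. Call $x$ \emph{big} if $\|A(x)\|>\sigma^{-1/2}\phi(x)$. By (\ref{basic}), a big point satisfies $1\leq C\sigma^3(1+N)^{6m}$. Hence
\begin{equation}\label{big}
\sum_{x\text{ big}}(1+N)^me^{-\eps\phi(x)/2}=O(\sigma^3)=o(\tau^2).
\end{equation}
At all other points, $\sigma\|Z_n(x)\|\leq C\sqrt\sigma\,\phi(x)$.

Let $\mathcal H_0$ be the span of finitely many of the vectors $Z(x;\theta)\ind_{Q_\delta}$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections on $\mathcal H_0$ and on its complement. Since $\mu$ gives no mass to the boundary of the cube, we can choose these points $x$, and then $\delta$, so that
\[E_\theta\|\Pi^\perp Z\|^2\leq\lambda\eps^2/3 .\]
The elements of $\mathcal H_0$ vanish off $Q_\delta$. So $\|\Pi Z_n(x)\|\leq C(1+N)$, by (\ref{basic}) and (\ref{dom}).

Put $\xi_j=\Pi^\perp Z_n(\X_j)\ind_{\{\X_j\text{ not big}\}}$. Since $E_nZ_n=0$, (\ref{dom}) and (\ref{big}) give $n\|E_n\xi_1\|=o(L)=o(y)$. Apply (\ref{pinelis}) to $\xi_j-E_n\xi_j$, with $a=\eps y$ and $h=3\sigma/\eps$. The function under the expectation in (\ref{pinelis}) is at most $Ce^{\phi/2}$, and each fixed $x$ is eventually not big. So that expectation tends to $E_\theta\|\Pi^\perp Z\|^2$. As $ha=3L$ and $n\sigma^2\leq L/(2\lambda)$, the exponent is at most $-3L+3L/4+o(L)$. Thus
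\begin{equation}\label{rest}
P_n\Bigl(\Bigl\|\sum_j\xi_j\Bigr\|>2\eps y\Bigr)\leq e^{-2L}.
\end{equation}

Now let $\Phi$ and $U$ be the sums of $\phi(\X_j)$ and of $A(\X_j)$ over the big observations. Put $L^-=\Lambda_n\{(1-3\eps)^2t\}$, so that $L/16\leq L^-\leq L$. We claim that $\|V\|\geq y$ and $\|\sum_j\xi_j\|\leq2\eps y$ imply
\begin{equation}\label{claim}
\Phi+\min\Bigl\{L,\frac{\|\Pi V\|^2}{2\lambda n}\Bigr\}\geq L^- .
\end{equation}
This is clear if either term is at least $L$. Otherwise, by (\ref{dom}),
\[\|\Pi^\perp V\|\leq\|U\|+C\Phi+2\eps y\leq\|U\|+3\eps y,\]
and so $\|\Pi V\|^2+\|U\|^2\geq(1-3\eps)^2y^2$. Using the list of big observations in (\ref{rate}) now gives (\ref{claim}).

\smallskip
\noindent\emph{Step 4: upper bound for the probability.} There is a finite set $\mathcal V\subset\mathcal H_0$ such that
\[\min\Bigl\{1,\frac{\|z\|^2}{2\lambda}\Bigr\}\leq\eps+\max_{v\in\mathcal V}\Bigl\{\langle v,z\rangle-\frac\lambda2\|v\|^2\Bigr\},\qquad z\in\mathcal H_0 .\]
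Indeed, the expression in the last braces equals $(\|z\|^2-\|z-\lambda v\|^2)/(2\lambda)$. So the inequality holds on the ball $\|z\|\leq\sqrt{2\lambda}$ if $\lambda\mathcal V$ is a $\sqrt{2\lambda\eps}$-net of that ball. For $z$ outside the ball, use the vector $v$ chosen for its radial projection, which satisfies $\langle v,z\rangle>0$.

Taking $z=\Pi V/\sqrt{nL}$, we see that (\ref{claim}) implies, for some $v\in\mathcal V$,
\begin{equation}\label{linear}
\Phi+\tau\langle v,V\rangle-\tfrac12\lambda\|v\|^2L\geq L^--\eps L .
\end{equation}
Fix $v$ and put $\zeta(x)=(1-\eps)\tau\langle v,Z_n(x)\rangle$. Then $E_n\zeta=0$ and $|\zeta|\leq C\tau\phi$. By (\ref{dom}), Taylor's formula, dominated convergence and (\ref{big}),
\begin{align*}
E_n\exp\{\zeta+(1-\eps)\phi\,\ind_{\rm big}\}&\leq E_ne^\zeta+C\sum_{x\text{ big}}e^{-\eps\phi(x)/2}\\
&\leq1+\tfrac12(1-\eps)\lambda\|v\|^2\tau^2+o(\tau^2).
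\end{align*}
Recall that $n\tau^2=L$. By independence and Markov's inequality, (\ref{linear}) has probability at most $\exp\{-(1-\eps)(L^--\eps L)+o(L)\}$. Summing over $\mathcal V$ and adding (\ref{rest}) gives
\[-\log P_n(\|V\|\geq y)\geq\{1-17\eps-o(1)\}L^- .\]
Since $\eps$ is arbitrary, the proof is complete. \hfill$\square$

\pf{Proof of Theorem \ref{power}} For $k\geq1$ we have $\int_0^1(kz^{k-1})^2z^adz=k^2/(2k+a-1)=k/2+O(1)$. Hence, for a power weight and any $m\geq2$,
\begin{equation}\label{norm}
\|A(x)\|^2\ \text{ and }\ \|A_{J_0}(x)\|^2\ \text{ both equal }\ 2^{-m}x_1\cdots x_m+O\{(1+N)^{m-1}\}.
\end{equation}
Write $t=t_n$, $k=2(nt)^{1/m}$, $y=\sqrt{nt}=(k/2)^{m/2}$ and $\kappa=k\log k$. Then $\kappa\sim(2/m)(nt)^{1/m}\log(nt)=o(n)$. We show that $\Lambda_n(t)\sim\min\{t/(2\lambda),\kappa\}$. The same then holds with $(1\pm\eps)t$ in place of $t$, and Theorem \ref{general} gives (\ref{min}).

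For the upper bound, use the empty list and the list with the single point $x=(k',\ldots,k')$, where $k'=\lceil(1+\eps)k\rceil$. This point has $N=k'$, and $\|A(x)\|\geq y$ by (\ref{norm}).

For the lower bound, we check that for large $n$ and all $x$
\begin{equation}\label{concave}
\phi(x)\geq(1-\eps)\,\kappa\min\{1,\|A(x)\|/y\}.
\end{equation}
By (\ref{norm}) there is $r_0\geq e^2$ such that $(1-\eps)\|A(x)\|\leq(N/2)^{m/2}$ when $N\geq r_0$. If $N<r_0$, then (\ref{concave}) holds because $\kappa/y\to0$. If $N>k$, it holds because $\phi(x)\geq\kappa$. In the remaining range we use that $z^{1-m/2}\log z$ decreases on $[e^2,\infty)$, which gives
\[\phi(x)\geq N\log N\geq\kappa\,(N/k)^{m/2}=\kappa\,(N/2)^{m/2}/y .\]
This proves (\ref{concave}). For any list put $\rho=\min\{1,\|\sum_jA(x^{(j)})\|/y\}$. By (\ref{concave}) and the triangle inequality, its value in (\ref{rate}) is at least
\[(1-\eps)\kappa\rho+(1-\rho^2)\frac t{2\lambda}\geq(1-\eps)\min\Bigl\{\kappa,\frac t{2\lambda}\Bigr\},\]
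because $\rho\geq\rho^2$. \hfill$\square$

\pf{Proof of Theorem \ref{any}} Set $\X_1=x=(k_n,\ldots,k_n)$ and draw the other observations from $P_{\theta_n}$. It is enough to show that $T_{n,w}\geq t_n$ with probability tending to $1$.

Put $y=\sqrt{nt_n}$ and $a=A_{J_0}(x)$. By (\ref{norm}), $\|a\|\geq\{1+\eps-o(1)\}y$. The component $J_0$ of the sum defining $T_{n,w}$ is $a-qg_n+\rho$, where
\begin{align*}
q&=n\{f_{J_0}(\cdot\,;\est)-f_{J_0}(\cdot\,;\theta_n)\},\\
\rho&=-F_{J_0}(x;\theta_n)+\sum_{j\geq2}\{A_{J_0}(\X_j)-F_{J_0}(\X_j;\theta_n)\}.
\end{align*}
The summands with $j\geq2$ are centred and have bounded second moments. So $E\|\rho\|^2=O(n)=o(y^2)$. With probability tending to $1$ we also have $c_0\leq g_n\leq1$ on $[0,1]^m$, where $c_0=p_\theta(0)/2>0$.

Whatever the value of $\est$, the function $q$ lies in a fixed finite-dimensional space of polynomials. On this space the uniform norm and the norm of $L^2(\mu)$ are equivalent. We can therefore fix $Q=Q_\delta$ such that $\|q\ind_{Q^c}\|\leq(\eps c_0/2)\|q\ind_Q\|$ throughout the space. Put $d=a-qg_n$. By the bounds on $g_n$ and (\ref{basic}),
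\[\|qg_n\ind_{Q^c}\|\leq\frac\eps2\|qg_n\ind_Q\|\leq\frac\eps2(\|d\|+C).\]
Hence
\[\|a\|\leq\|a\ind_Q\|+\|d\|+\|qg_n\ind_{Q^c}\|\leq(1+\eps/2)\|d\|+C .\]
It follows that $\sqrt{nT_{n,w}}\geq\|d\|-\|\rho\|\geq y$ with probability tending to $1$. The last assertion follows from Lemma \ref{model}(a) on letting $\eps\to0$. \hfill$\square$

\pf{Proof of Corollary \ref{threshold}} Let $\rho_n(t)$ be the ratio of the second term to the first in the minimum in (\ref{min}), at $t_n=t$. For large $n$ it decreases in $t\geq1$, and $\rho_n(ct_n^\circ)\to c^{-(m-1)/m}$ for each $c>0$. If $\limsup t_n/t_n^\circ\leq1$, then $\liminf\rho_n(t_n)\geq1$ and $t_n=o(n)$, so Theorem \ref{power} gives (\ref{gauss}). Otherwise $\liminf\rho_n(t_n)<1$, and (\ref{gauss}) fails by Theorem \ref{any}. \hfill$\square$

\pf{Proof of Theorem \ref{weights}} We first show that (\ref{box}) is equivalent to
\begin{equation}\label{growth}
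\sup_x\|A(x)\|/\phi(x)<\infty .
\end{equation}
For $x\neq0$, note that $\phi(x)$ is of exact order $M\log(eM)$, where $M=\max_ix_i$.

Assume (\ref{growth}). Given $s$, take $x_i=\lfloor1/s_i\rfloor\geq1/(2s_i)$. On the box in (\ref{box}) we have $u_i^{x_i-1}\geq1/e$, so $A_{J_0}(x)\geq(2e)^{-m}/(s_1\cdots s_m)$ there. Since $M\leq1/s_*$, (\ref{box}) follows.

Assume (\ref{box}). For $k\geq1$ and $z\in[0,1]$,
\[z^{2(k-1)}\leq\sum_{j=1}^ke^{1-j}\,\ind_{\{z\geq1-j/k\}},\]
as is seen from the first nonzero term on the right. Apply this in each coordinate, and then use (\ref{box}) with $s_i=j_i/x_i\geq1/M$. When all $x_i\geq1$, we get
\[\|A_{J_0}(x)\|^2\leq CM^2\log^2(eM)\sum_{j_1,\ldots,j_m\geq1}\ \prod_ij_i^2e^{-j_i}\leq C\phi(x)^2 .\]
For arbitrary $x$ and $|J|\geq2$, we have $0\leq A_J(x)\leq A_{J_0}(x')$ pointwise, where $x_i'=\max(x_i,1)$. Also $0\leq A_{\{i\}}(x)\leq x_i$. This proves (\ref{growth}).

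\smallskip
\noindent\emph{(i) implies (ii).} Let $t\to\infty$ with $t=o(n)$. An optimal list in (\ref{rate}) has total cost at most $t/(2\lambda)$. By (\ref{growth}), it satisfies $n^{-1}\|\sum_jA(x^{(j)})\|^2\leq Ct^2/n=o(t)$. So $\Lambda_n(t)\sim t/(2\lambda)$, and Theorem \ref{general} gives (\ref{gauss}).

\smallskip
\noindent\emph{(ii) implies (iii).} Suppose that $\beta_n=-\log P_n(T_{n,w}\geq n\eta)$ is $o(n)$ along a subsequence. Put $t_n=\sqrt{n(1+\beta_n)}$ on that subsequence and $t_n=\sqrt n$ off it. Then $t_n\to\infty$ and $t_n=o(n)$, so (ii) gives $\beta_n\geq\{1-o(1)\}t_n/(2\lambda)$. This is impossible, because $\beta_n=o(t_n)$ on the subsequence.

\smallskip
\noindent\emph{The case where (i) fails.} Given $M'$, choose $x$ with $\|A(x)\|\geq M'\phi(x)$. The list of $\lceil n\sqrt\eta/\|A(x)\|\rceil$ copies of $x$ gives $\Lambda_n(n\eta)\leq n\sqrt\eta/M'+\phi(x)$. So $\Lambda_n(n\eta)=o(n)$ for every $\eta>0$. Theorem \ref{general} now gives the last assertion, and in particular (iii) fails. \hfill$\square$

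\pf{Proof of Theorem \ref{pvalue}} For (a) and (b), fix a sample path on which the limits in Assumption \ref{ass} hold. Apply Theorem \ref{any} and Theorem \ref{power}, respectively, with $\theta_n=\est$ and $t_n=T_{obs}\sim n\eta$.

For (c), we first note that the MLE satisfies
\[n\widehat\theta'_{in}=\sum_jE_{\est}(Y_i\mid\X=\X_j),\qquad1\leq i\leq m+1 .\]
This is a likelihood equation if $\widehat\theta'_{in}>0$, and it is trivial otherwise. Adding the equations for $i$ and $m+1$ shows that $\widehat\theta_{1n},\ldots,\widehat\theta_{mn}$ are the sample means. So, a.s., $\est$ is bounded and each of its limit points has $\theta_1,\ldots,\theta_m>0$.

The moment condition gives $E\phi(\X)<\infty$. Hence, a.s., $\sum_j\phi(\X_j)=O(n)$ and $\max_j\phi(\X_j)=o(n)$. The numbers $z_j=N(\X_j)+2$ therefore satisfy $\max_jz_j=o(n/\log n)$. The function $z^{m/2-1}/\log z$ is eventually increasing and unbounded, so (\ref{basic}) and (\ref{norm}) give
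\[\sqrt{nT_{obs}}\leq C\sum_jz_j^{m/2}\leq C\Bigl(\max_j\frac{z_j^{m/2-1}}{\log z_j}\Bigr)\sum_j\phi(\X_j)=o\{(n/\log n)^{m/2}\}.\]
With $t_n=\max(T_{obs},n)$, the integers $k_n$ of Theorem \ref{any} thus satisfy $k_n\log k_n=o(n)$.

Consider a subsequence on which $\est\to\theta\in\overline\Theta$. Either $\theta_{m+1}>0$, or $\theta_i'>0$ for all $i\leq m$. In both cases $p_{\est}(k_n,\ldots,k_n)\geq\exp(-Ck_n\log k_n)$. Theorem \ref{any} gives $\log p_n^*=o(n)$ on this subsequence. Every subsequence contains one of this kind, which proves (c). \hfill$\square$

\pf{Proof of Proposition \ref{others}} Put $d_n=\Delta_n+\|\est-\theta\|$ and suppose that $d_n\leq1$. Then $|g_n-g(\cdot\,;\est)|\leq Cd_n$ on $[0,1]^m$. The expression defining $B_{in}$ vanishes when $g_n$ and $\est$ are replaced by $g(\cdot\,;\theta)$ and $\theta$. So the absolute values of its coefficients add up to at most $Cd_n$. In all three cases, therefore, $M_n\leq Cnd_n^2$. The result follows from Lemma \ref{mle}(a). \hfill$\square$

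\pf{Proof of Proposition \ref{moment}} Choose $\gamma>0$ with $\vartheta=\theta+(0,0,\gamma)\in\Theta$, and $\delta$ with $\mu(Q_\delta)>0$. Let $k=\lceil\sqrt{\gamma n}\,\rceil$. By Lemma \ref{model}(a), the event $\X_1=(k,k)$ has probability at least $\exp(-C\sqrt n\log n)$. Given this event, $\est\to\vartheta$ in probability. By (\ref{basic}) and the law of large numbers, we then have, in probability in $L^2(\mu)$,
\[\frac1n\sum_j\{A_{J_0}(\X_j)-F_{J_0}(\X_j;\est)\}\ind_{Q_\delta}\longrightarrow\{f_{J_0}(\cdot\,;\theta)-f_{J_0}(\cdot\,;\vartheta)\}\,g(\cdot\,;\theta)\,\ind_{Q_\delta}.\]
The polynomial in braces on the right equals $-\gamma$ at $(1,1)$, so the limit has positive norm. Take $\eta_0$ to be half of its squared norm. \hfill$\square$

\section*{BIBLIOGRAPHY}
\setlength{\parindent}{0pt}
\setlength{\parskip}{3mm}

Bahadur, R. R. (1971). {\it Some Limit Theorems in Statistics}. SIAM, Philadelphia.

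Baringhaus, L., and Henze, N. (1992). A goodness of fit test for the Poisson distribution based on the empirical generating function. {\it Statistics \& Probability Letters}, {\bf 13}, 269--274.

Brosset, F., Klein, T., Lagnoux, A., and Petit, P. (2021). Large deviations at the transition for sums of Weibull-like random variables. arXiv:2007.08164.

Carleson, L. (1962). Interpolations by bounded analytic functions and the corona problem. {\it Annals of Mathematics}, {\bf 76}, 547--559.

Gantert, N., Prochno, J., and Tuchel, P. (2026). Large deviations for sums of multivariate stretched-exponential random variables: the few-big-jumps principle. arXiv:2602.01168.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. {\it The Annals of Mathematical Statistics}, {\bf 36}, 369--401.

Holgate, P. (1964). Estimation for the bivariate Poisson distribution. {\it Biometrika}, {\bf 51}, 241--245.

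Johnson, N. L., Kotz, S., and Balakrishnan, N. (1997). {\it Discrete Multivariate Distributions}. Wiley, New York.

Ledoux, M. (1992). Sur les d\'eviations mod\'er\'ees des sommes de variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 28}, 267--280.

Meintanis, S. G., Milo\v sevi\'c, B., and Obradovi\'c, M. (2022). Bahadur efficiency for certain goodness-of-fit tests based on the empirical characteristic function. arXiv:2201.08604.

Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. {\it Theory of Probability and its Applications}, {\bf 14}, 51--64.

Nikitin, Ya. Yu., and Ponikarov, E. V. (2001). Rough asymptotics of probabilities of Chernoff type large deviations for von Mises functionals and $U$-statistics. {\it American Mathematical Society Translations, Series 2}, {\bf 203}, 107--146.

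Novoa-Mu\~noz, F. (2019). Goodness-of-fit tests for the bivariate Poisson distribution. arXiv:1902.08936.

Novoa-Mu\~noz, F., and Jim\'enez-Gamero, M. D. (2014). Testing for the bivariate Poisson distribution. {\it Metrika}, {\bf 77}, 771--793.

Novoa-Mu\~noz, F., and Jim\'enez-Gamero, M. D. (2016). A goodness-of-fit test for the multivariate Poisson distribution. {\it SORT}, {\bf 40}, 113--138.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. {\it The Annals of Probability}, {\bf 22}, 1679--1706.

Quine, M. P., and Robinson, J. (1985). Efficiencies of chi-square and likelihood ratio goodness-of-fit tests. {\it The Annals of Statistics}, {\bf 13}, 727--742.

Wang, S., and Wei{\ss}, C. H. (2026). Novel Stein-type characterizations of bivariate count distributions with applications. arXiv:2602.23775.

Zolotarev, V. M. (1961). Concerning a certain probability problem. {\it Theory of Probability and its Applications}, {\bf 6}, 201--204.

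\end{document}
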